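# On the Relationship between L♮-convexity and the Complexity of Integer Programs with Difference Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines which cost functions can be added to linear optimization over integer difference constraints without losing polynomial solvability, assuming P ≠ NP. We fix a finite set of functions, each representable by an integer program, and allow them to be used with weights and shifts given in binary. The problem is solvable in polynomial time if all the functions are submodular and have L♮-convex recession functions. It is NP-hard, but solvable in pseudo-polynomial time, if all are submodular and some recession function is not L♮-convex. It is strongly NP-hard in the remaining case. In particular, linear optimization over difference constraints becomes NP-hard when variables can be required to be multiples of powers of two. We also show that minimizing a convex submodular function of $n$ integer variables can require $2^{n-1}$ evaluations.

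Keywords: L♮-convexity, submodularity, integer programming, complexity classification.
AMS Classifications: 90C10; 90C27, 90C60, 68Q17.

## 1 Introduction

Submodularity and discrete convexity play different roles in integer minimization. The former allows us to minimize in time polynomial in the range of the variables, and the latter replaces the range by its logarithm. This line of work goes back to Topkis [17], Lovász [13], and Favati–Tardella [6].

Let $\vee$ and $\wedge$ denote the componentwise maximum and minimum, and let $\mathbf 1=(1,\dots,1)$. For $g:\mathbf Z^n\to\mathbf Z\cup\{+\infty\}$ with nonempty effective domain $\operatorname{dom}g$, consider the inequality

$$g(p)+g(q)\ \ge\ g((p-\alpha\mathbf 1)\vee q)+g(p\wedge(q+\alpha\mathbf 1)).\tag{1.1}$$

The function $g$ is *submodular* if (1.1) holds for all $p,q$ with $\alpha=0$. It is *L♮-convex* if (1.1) holds for all $p,q$ and all integers $\alpha\ge0$. For polyhedral convex functions on $\mathbf R^n$ we use the same definitions with real $p,q,\alpha$. Each of these inequalities is preserved by addition and by partial minimization (when the minima are attained). They are all satisfied by linear functions, by indicator functions of boxes, and by convex functions of a difference $p_i-p_j$. See Murota [14] for background.

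**Theorem 1.1 (Fujishige–Murota [7])** *A function on $\mathbf Z^n$ is L♮-convex if and only if it is submodular and integrally convex in the sense of Favati–Tardella.* □

**Theorem 1.2** *Let $g$ be a finite integer-valued function, given by an evaluation oracle, on a box in $\mathbf Z^n$ with sides of length at most $K$.*

(1) ([9, 16]) *If $g$ is submodular, it can be minimized in time polynomial in $n$, $K$ and the encoding length of its values.*

(2) ([6], [14, §10.3]) *If $g$ is L♮-convex, the same holds with $\log K$ in place of $K$.* □

How much of integral convexity is needed to pass from $K$ to $\log K$? Both directions have been studied for special systems.

On the negative side, integer programs with inequalities $ap_i-bp_j\le d$, where $a,b>0$, are solvable in pseudo-polynomial time (Hochbaum–Naor [8]). They are NP-hard when $a$ and $b$ belong to the input (Lagarias [12]).

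On the positive side, mixed-integer difference constraints were studied by Conforti, Di Summa, Eisenbrand and Wolsey [3]. Zambelli [19] has recently solved them in strongly polynomial time by means of L-convexity. Optimization over the mixing set with divisible capacities, a star-shaped system of difference and divisibility constraints, is also polynomial (Conforti–Di Summa–Wolsey [4]).

A general form of the question is provided by valued constraint satisfaction, where one fixes a set of admissible cost functions. For finite domains see Cohen et al. [2] and Kolmogorov–Krokhin–Rolínek [11]. For rational variables, Bodirsky–Mamino–Viola [1] showed that submodular piecewise linear homogeneous functions form a maximal tractable class. The distinction between $K$ and $\log K$ does not arise in those classifications.

This paper answers the question for every finite set of cost functions representable by integer programs, in the presence of difference constraints. What is needed, besides submodularity, is exactly the L♮-convexity of the recession functions. The functions themselves need not be convex. We state the results in §2, discuss their implications in §3, and prove the theorems of §2 in §4.

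## 2 Results

Let $f:\mathbf Z^k\to\mathbf Z\cup\{+\infty\}$ with $\operatorname{dom}f\ne\emptyset$, and put

$$\operatorname{epi}f=\{(x,z)\in\mathbf Z^{k+1}\mid z\ge f(x)\}.$$

We call $f$ *representable* (cf. Jeroslow–Lowe [10]) if $\operatorname{epi}f$ is a coordinate projection of the set of integer points of a rational polyhedron. Thus $f(x)$ is the value of a fixed integer program whose right-hand side depends affinely on $x$. Examples are functions with finite effective domain, indicator functions of congruences, and suitable positive multiples of rational polyhedral convex functions restricted to $\mathbf Z^k$.

The convex hull of $\operatorname{epi}f$ is then a polyhedron. Its recession cone is the epigraph of a positively homogeneous polyhedral convex function $f^\infty:\mathbf R^k\to\mathbf R\cup\{+\infty\}$, the *recession function* of $f$.

For a fixed finite set $\Gamma$ of representable functions, let $\mathrm{MIN}(\Gamma)$ be the problem

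$$\begin{aligned}
\text{minimize}\quad&\langle c,p\rangle+\sum_e w_e\,f_e\bigl(p_{i(e,1)}+b_{e,1},\dots,p_{i(e,k_e)}+b_{e,k_e}\bigr)\\
\text{subject to}\quad&p_i-p_j\le d_{ij}\quad((i,j)\in D),\qquad l\le p\le u,\qquad p\in\mathbf Z^n .
\end{aligned}$$

The input specifies the set $D$, the functions $f_e\in\Gamma$, their arguments, and the integers $c,w,b,d,l,u$ in binary, with $w_e>0$. An algorithm must return a minimizer or report that no feasible point has finite value. Put $K=\max_i(u_i-l_i)$.

Our main result is the following trichotomy.

**Theorem 2.1** *Let $\Gamma$ be a finite set of representable functions.*

(1) *If every $f\in\Gamma$ is submodular and every $f^\infty$ is L♮-convex, then $\mathrm{MIN}(\Gamma)$ is solvable in polynomial time.*

(2) *If every $f\in\Gamma$ is submodular and some $f^\infty$ is not L♮-convex, then $\mathrm{MIN}(\Gamma)$ is NP-hard. It is solvable in time polynomial in $K$ and the input size.*

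(3) *If some $f\in\Gamma$ is not submodular, then $\mathrm{MIN}(\Gamma)$ is strongly NP-hard.* □

Part (3) follows the familiar argument for finite domains [2]. The substance of the theorem is the boundary between (1) and (2), which rests on a structural result.

An *$R$-cell* of $\mathbf Z^k$ is a product of $k$ sets. Each is a singleton $\{v\}$ with $|v|\le R$, or one of the tails $\{v\mid v>R\}$ and $\{v\mid v<-R\}$. We say that a function is *L♮-convex with step $M$* on a box $B$ if (1.1) holds for $p,q\in B$ and $\alpha=0,M,2M,\dots$.

An *oblique valley* of $f$ is a nonempty set $T\subseteq\operatorname{dom}f$ with the following two properties.

- $T$ is the set of minimizers of $f(x)-\langle c,x\rangle$, for a rational vector $c$, after fixing some coordinates (possibly none).
- For some $r\in\mathbf Z^k$ we have $T+r\subseteq T$, and $T$ lies on finitely many lines parallel to $r$. Here $r\ge0$ or $r\le0$, and $r$ has two distinct nonzero entries.

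**Theorem 2.2** *For a representable submodular function $f$, the following conditions are equivalent:*

(a) *$f^\infty$ is L♮-convex;*

(b) *there are positive integers $M,R$ such that $f$ is L♮-convex with step $M$ on every $R$-cell;*

(c) *$f$ has no oblique valley.* □

Condition (b) leads to an algorithm through the next theorem, which interpolates between the two parts of Theorem 1.2.

**Theorem 2.3** *Let $g$ be submodular and given as in Theorem 1.2. Suppose that we are given $M$ and a partition of each side of the box into at most $m$ intervals, such that $g$ is L♮-convex with step $M$ on every product of these intervals. Then $g$ can be minimized in time polynomial in $n$, $m$, $M$, $\log K$ and the encoding length of its values.* □

An oblique valley, on the other hand, lets us express divisibility by high powers of a single integer. This is enough for hardness, although the moduli divide one another.

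**Theorem 2.4** *Fix integers $a\ge2$ and $\mu\ge1$. It is NP-hard to minimize a linear function of $p\in\mathbf Z^n$ subject to difference constraints, bounds $0\le p\le u$, and constraints $p_i\in\mu a^{L_i}\mathbf Z$ on some of the variables. All data, including the moduli, are given in binary.* □

**Remark 2.1** For fixed $m$, the constraint $x\in m\mathbf Z$, the batch cost $\lceil x/m\rceil$, and the constraint $\lceil x_1/m\rceil\le\lfloor x_2/m\rfloor$ satisfy the conditions of case (1). So does every submodular function with finite effective domain. Any finite collection of these may therefore be used together. The convex function $\max(0,x_1-2x_2)$ belongs to case (2), and $\lceil(x_1-x_2)/2\rceil$ to case (3). □

**Remark 2.2** Theorem 2.1 concerns optimization, and we make no claim about the corresponding feasibility problems. Nor do we classify nonrepresentable functions such as $\min(0,x_1+x_2)$. □

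## 3 Implications

### 3.1 Conjugacy

The recession function $f^\infty$ is the support function of

$$Q(f)=\{c\in\mathbf R^k\mid \sup_x(\langle c,x\rangle-f(x))<+\infty\},$$

the effective domain of the conjugate of $f$. By the conjugacy between polyhedral L♮-convex and M♮-convex functions [14, Chapter 8], it is L♮-convex exactly when $Q(f)$ is a generalized polymatroid. Theorem 2.1 thus takes the following form.

**Corollary 3.1** *Assume P ≠ NP, and let $\Gamma$ be a finite set of representable functions. Then $\mathrm{MIN}(\Gamma)$ is solvable in polynomial time if and only if, for every $f\in\Gamma$, the function $f$ is submodular and $Q(f)$ is a generalized polymatroid.* □

It is shown in [7] that the conjugate of a submodular integrally convex function is M♮-convex. For polynomial solvability, only the effective domain of the conjugate has to have this structure.

### 3.2 Integer programs with prescribed coefficients

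For single linear inequalities we need not assume that difference constraints are available. A *pattern* is a tuple $(a_1,\dots,a_k)$ of nonzero integers. For a fixed finite set $\mathcal A$ of patterns, let $\mathrm{IP}(\mathcal A)$ be integer linear optimization subject to bounds and to inequalities $a_1p_{i_1}+\dots+a_kp_{i_k}\le b$ with patterns in $\mathcal A$.

**Corollary 3.2** *If every pattern in $\mathcal A$ has length one or has the form $(t,-t)$, then $\mathrm{IP}(\mathcal A)$ is solvable in polynomial time. Otherwise it is NP-hard.*

(Proof) In the first case, dividing the rows and rounding the right-hand sides gives a totally unimodular system.

Suppose that a pattern has two entries of the same sign. Fix the other variables at $0$ and restrict these two to $\{0,1\}$. A suitable right-hand side expresses "not both $1$" or "not both $0$", and we obtain the stable set or the vertex cover problem.

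There remains a pattern $(\alpha,-\beta)$ with distinct positive $\alpha,\beta$, which we may take to be coprime. We can enforce $\alpha x=\beta y$ by putting a large penalty on the slack. Put $a=\max(\alpha,\beta)$ and $b=\min(\alpha,\beta)$. One such equation expresses $p_i\in b\mathbf Z$, and a chain of $L$ of them expresses $p_i\in a^L\mathbf Z$. For $p_j\in\beta\mathbf Z$, the constraint $p_i-p_j\le d$ is expressed by

$$\alpha p_j=\beta y,\qquad \alpha p_i-\beta y\le\alpha d.$$

Take an instance of Theorem 2.4 with $\mu=1$ and multiply all its variables by $ab$. Every constraint of the resulting instance can be expressed by these means. □

For example, integer programming with bounds and inequalities $p_i-2p_j\le b$ alone is NP-hard.

### 3.3 Convexity in the ordinary sense

In the oracle model we can show unconditionally that ordinary convexity is no substitute for integral convexity in Theorem 1.2 (2).

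**Theorem 3.3** *Let $n\ge2$ and $N=2^{n-1}$. Consider functions that are convex and submodular on $\mathbf R^n$ and are given by an oracle for their values at integer points. Every deterministic algorithm that minimizes such functions over $\{0,\dots,N\}^n$ needs at least $N$ evaluations in the worst case. A randomized algorithm with $q$ evaluations succeeds on some function with probability at most $(q+1)/(N+1)$.*

(Proof) We use the classical expansion of a parabola into sawtooth functions (see, e.g., [18]):

$$t(N-t)=\sum_{j=1}^{n-1}2^{j-1}\operatorname{dist}(t,2^j\mathbf Z)\qquad(t=0,1,\dots,N).\tag{3.1}$$

Both sides vanish at $0$ and $N$. If $0<t<N$ and $t$ is an odd multiple of $2^v$, the second difference of the right side is $\sum_{j=1}^v2^j-2^{v+1}=-2$. This proves (3.1).

For $\tau\in\{0,\dots,N\}$, lower the value of $t(t-N)$ by one at $t=\tau$, and let $\varphi_\tau$ be the piecewise linear interpolation of the resulting values on $\mathbf Z$. Its second differences are positive. Hence

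$$g_\tau(x_0,\dots,x_{n-1})=\varphi_\tau(x_0)+\sum_{j=1}^{n-1}2^{j-1}|x_0-2^jx_j|$$

is convex and submodular. By (3.1), its integer minimum over $x_1,\dots,x_{n-1}$ is $-1$ for $x_0=\tau$, and $0$ for every other $x_0\in\{0,\dots,N\}$.

The algorithm must therefore find $\tau$, whereas an evaluation at $x$ reveals only whether $x_0=\tau$. For uniformly random $\tau$, it succeeds after $q$ evaluations with probability at most $(q+1)/(N+1)$. Both assertions follow. □

In the variables $p_j=2^jx_j$ the functions $g_\tau$ are L♮-convex. The same lower bound thus holds for L♮-convex minimization subject to divisibility by powers of two.

## 4 Proofs

We write $\chi_X$ for the characteristic vector of $X$, and $t^+=\max(t,0)$. A term $(p_i-p_j+d)^+$ with a positive weight can be expressed by difference constraints and a linear objective, since

$$(p_i-p_j+d)^+=\min\{z-p_j\mid z\ge p_i+d,\ z\ge p_j\}.\tag{4.1}$$

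**Proof of Theorem 2.3:** Let $\pi$ act on each coordinate by a nondecreasing map onto an interval of integers. Then $\pi$ commutes with $\vee$ and $\wedge$. Consequently,

$$G(z)=\min\{g(p)\mid\pi(p)=z\}\tag{4.2}$$

is submodular, as is seen by applying the submodularity of $g$ to minimizers in two fibers.

First restrict $g$ to one product $B$ of the given intervals, and take $\pi(p)=\lfloor p/M\rfloor$. We have $\pi(p\pm\alpha M\mathbf 1)=\pi(p)\pm\alpha\mathbf 1$. Hence (1.1) for $g$ with $\alpha M$ implies (1.1) for $G$ with $\alpha$, so $G$ is L♮-convex on a box. Each value of $G$ can be computed by Theorem 1.2 (1) on a box with at most $M$ values per coordinate. Theorem 1.2 (2) then yields a minimizer of $g$ on $B$.

Next let $\pi$ send each coordinate to the index of the interval containing it. The function (4.2) is submodular on a box with at most $m$ values per coordinate, and we have just shown how to evaluate it. A further application of Theorem 1.2 (1) completes the proof. □

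**Proof of Theorem 2.4:** We reduce from the subset sum problem, with positive integers $b_1,\dots,b_n$ and target $t$. Put $N=\sum_jb_j$. Let $m_n$ be the least number of the form $\mu a^L$, with $L\ge0$, that is at least $2N$. Put

$$m_{j-1}=am_j,\qquad d_j=m_{j-1}-m_j\ge2N\qquad(j=1,\dots,n).$$

We use variables $h_j,y_j,x_j^+,x_j^-$, where the superscripts label two copies, and we fix $h_0=x_0^\pm=0$. For $j=1,\dots,n$ we impose

$$h_j\in m_j\mathbf Z,\qquad 0\le h_j-h_{j-1}\le m_j,\tag{4.3}$$

$$y_j\in m_{j-1}\mathbf Z,\qquad 0\le y_j-h_j\le m_{j-1}-1,\tag{4.4}$$

$$|x_j^\pm-h_j|\le N,\qquad 0\le x_j^\pm-x_{j-1}^\pm\le m_j\pm b_j.\tag{4.5}$$

We also impose $x_n^+-h_n=t$. All the variables are nonnegative and of magnitude $O(m_0)$.

By (4.3), $h_j-h_{j-1}=s_jm_j$ with $s_j\in\{0,1\}$, and (4.3) permits every choice of $s\in\{0,1\}^n$. Then (4.4) says that $y_j=h_j+s_jd_j$. Put $\sigma_j=(-1)^{s_j}$ and $e_j^\pm=x_j^\pm-h_j$. By (4.5),

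$$\xi_j^\pm:=\sigma_j\bigl(e_j^\pm-e_{j-1}^\pm\mp s_jb_j\bigr)\ge0.\tag{4.6}$$

We shall force all these slacks to vanish without favoring any choice of $s$. Define

$$\psi_j(v)=(v+N)^++(v+d_j-N)^+-v-d_j.$$

For $|e|\le N$ we have $\psi_j(e)=e$ and $\psi_j(e-d_j)=-e$. Thus $\psi_j(x_j^\pm-y_j)=\sigma_je_j^\pm$. Take the objective

$$\Psi=\sum_{j=1}^n2^{n-j}\bigl(\psi_j(x_j^+-y_j)+\psi_j(x_j^--y_j)\bigr),$$

which can be made linear, up to a known constant, by (4.1).

Put $\xi_j=\xi_j^++\xi_j^-$. When the two copies of (4.6) are added, the numbers $b_j$ cancel. We obtain $e_j^++e_j^-=\sum_{i\le j}\sigma_i\xi_i$, and therefore

$$\Psi=\sum_{i=1}^n\xi_i\Bigl(2^{n-i}+\sum_{j>i}2^{n-j}\sigma_i\sigma_j\Bigr).$$

Every coefficient in parentheses is at least $1$. Hence $\Psi\ge0$, with equality exactly when all the slacks vanish, that is, when

$$e_j^\pm=\pm\sum_{i\le j}s_ib_i\qquad(j=1,\dots,n).$$

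These values satisfy (4.5) for every $s$. Since we required $e_n^+=t$, a feasible point with $\Psi\le0$ exists if and only if $\sum_js_jb_j=t$ for some $s\in\{0,1\}^n$. □

**Proof of Theorem 2.2:** The implications are established below according to the diagram

$$\text{(a)}\ \underset{\text{Lemma 4.3}}{\Longrightarrow}\ \text{(b)}\ \underset{\text{Lemma 4.4}}{\Longrightarrow}\ \text{(c)}\ \underset{\text{Lemma 4.5}}{\Longrightarrow}\ \text{(a)}.\qquad\square$$

**Proof of Theorem 2.1:** The hardness assertions are Lemmas 4.7 and 4.8. For the algorithms, suppose that every member of $\Gamma$ is submodular.

Replace each term $w_ef_e$ by $w_ef_e^{(1)}+\Lambda f_e^{(2)}$, using the functions of Lemma 4.6. Replace each difference constraint by the term $\Lambda(p_i-p_j-d_{ij})^+$. Choose $\Lambda$ larger than the variation on $[l,u]$ of the sum of the terms not multiplied by $\Lambda$. A number of polynomial encoding length suffices, since the $f^{(1)}$ are Lipschitz.

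We obtain a finite submodular function $g$ on $[l,u]$. If the instance has a feasible point of finite value, every minimizer of $g$ is an optimal solution. Otherwise we detect this by testing the minimizer. The function $g$ can be evaluated in polynomial time by integer programming in fixed dimension [15, §18.4]. Theorem 1.2 (1) now gives the algorithm in (2).

In case (1), Lemma 4.6 and Theorem 2.2 give constants $M,R$ that are valid for all $f^{(1)},f^{(2)}$ with $f\in\Gamma$. Call a value $v$ *critical* for $p_i$ if $|v+b|\le R$ for some argument $p_i+b$ occurring in the instance. Partition $[l_i,u_i]$ into the critical singletons and the maximal intervals of noncritical values. The number of intervals is polynomial.

On a product of these intervals, the argument of each function $f_e^{(1)},f_e^{(2)}$ stays in one $R$-cell. The other terms of $g$ are L♮-convex. Hence $g$ is L♮-convex with step $M$ on the product, and Theorem 2.3 applies. □

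We turn to the lemmas. The integer points of a rational polyhedron, if there are any, form the sum of a finite set and the finitely generated monoid of integer points in its recession cone [15, Chapter 16]. By projection, a representable function satisfies

$$\operatorname{epi}f=E+S,\qquad C:=\operatorname{cone}S=\operatorname{epi}f^\infty,\tag{4.7}$$

where $E$ is finite and $S\subseteq\mathbf Z^{k+1}$ is a finitely generated monoid. We note three facts.

- The cone $C$ contains $(0,1)$ and does not contain $(0,-1)$.
- Every rational point of $C$ has a positive integer multiple in $S$.
- Fixing the coordinates in a set $Z$ at feasible values gives a representable function whose cone is $C\cap\{x_Z=0\}$. This follows by adding the equations to the representing polyhedron.

**Lemma 4.1** *For each $v\in S$ there is $\lambda_0$ such that $s\in S$ and $s-\lambda v\in C$, with $\lambda\ge\lambda_0$, imply $s-v\in S$.*

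(Proof) Otherwise there are $s_j\in S$ with $s_j-jv\in C$ and $s_j-v\notin S$. Write each $s_j$ as a nonnegative integer combination of the generators. Along a subsequence, each coefficient is constant or tends to infinity. Let $h$ be the sum of the generators whose coefficients tend to infinity.

Suppose that $th-v\in C$ for some $t\ge0$, which we may take to be an integer. Then $N(th-v)\in S$ for some integer $N\ge1$. Adding $(N-1)v$ gives $Nth-v\in S$. Since $s_j-Nth\in S$ for large $j$, we get $s_j-v\in S$, a contradiction.

Thus $-v$ lies outside the polyhedral cone $C-\mathbf R_+h$. So there is a linear functional $\ell$, nonnegative on $C$, with $\ell(h)=0$ and $\ell(v)>0$. It vanishes on each generator occurring in $h$, so $\ell(s_j)$ is constant along the subsequence. This contradicts $\ell(s_j-jv)\ge0$. □

For a nonempty set $X$ of coordinates, define the *gap* of $x$ at $X$ by

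$$\operatorname{gap}_X(x)=\min_{i\in X}x_i-\max\bigl(\{0\}\cup\{x_j\mid j\notin X\}\bigr).$$

**Lemma 4.2** *Let $f$ be representable with $f^\infty$ L♮-convex. There are positive integers $M,W$ such that, for all $x\in\mathbf Z^k$ and all nonempty $X$,*

$$\begin{aligned}
f(x+M\chi_X)&=f(x)+Mf^\infty(\chi_X)&&\text{if }\operatorname{gap}_X(x)\ge W,\\
f(x-M\chi_X)&=f(x)+Mf^\infty(-\chi_X)&&\text{if }\operatorname{gap}_X(-x)\ge W.
\end{aligned}$$

*In each case, the value of $f^\infty$ is finite if $x\in\operatorname{dom}f$.*

(Proof) Choose $M$ so that $M(\pm\chi_X,f^\infty(\pm\chi_X))\in S$ whenever the last coordinate is finite. By symmetry it suffices to prove the first identity.

Let $r\in\mathbf R^k$ have gap at least $\lambda>0$ at $X$, and put $\theta=\max(\{0\}\cup\{r_j\mid j\notin X\})$. Two applications of (1.1) with $q=0$ give

$$f^\infty(r)\ge f^\infty(r\wedge\theta\mathbf 1)+f^\infty(\lambda\chi_X)+f^\infty((r-(\theta+\lambda)\mathbf 1)\vee0).$$

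The first and third arguments add up to $r-\lambda\chi_X$. By subadditivity,

$$f^\infty(r)\ge f^\infty(r-\lambda\chi_X)+\lambda f^\infty(\chi_X).\tag{4.8}$$

Now let $x\in\operatorname{dom}f$ have gap at least $W$ at $X$. Write $(x,f(x))=e+(r,z)$ according to (4.7). Then $r$ has gap at least $\lambda=W-2\max_{e'\in E}\|e'\|_\infty$, which is positive for large $W$.

By (4.8), $f^\infty(\chi_X)$ is finite, and the vector $v=M(\chi_X,f^\infty(\chi_X))\in S$ satisfies $(r,z)-(\lambda/M)v\in C$. If $W$ is large enough for each of the finitely many sets $X$, Lemma 4.1 gives $(r,z)-v\in S$. Thus both $(x,f(x))+v$ and $(x,f(x))-v$ belong to $\operatorname{epi}f$, that is,

$$f(x\pm M\chi_X)\le f(x)\pm Mf^\infty(\chi_X).$$

Finally, let $x$ be any integer point with gap at least $W$ at $X$. The point $x+M\chi_X$ also has gap at least $W$. So if one of the two points is in $\operatorname{dom}f$, then both are, and the inequalities at these points give the identity. If neither is, both sides equal $+\infty$. □

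**Lemma 4.3** *In Theorem 2.2,* (a) *implies* (b).

(Proof) Take $M,W$ from Lemma 4.2, put $R=(k+1)W$, and let $B$ be an $R$-cell. Among the $k+1$ intervals $(\tau,\tau+W]$ with $\tau=0,W,\dots,kW$, one contains none of the absolute values of the fixed coordinates of $B$. Choose such an interval.

Let $X$ and $Y$ be the sets of coordinates that, throughout $B$, exceed $\tau+W$ and lie below $-\tau-W$, respectively. The remaining coordinates are fixed and have absolute value at most $\tau$. Put $\kappa=f^\infty(\chi_X)$ and $\kappa'=f^\infty(-\chi_Y)$. By Lemma 4.2,

$$f(x+\alpha\chi_X)=f(x)+\alpha\kappa,\qquad f(x-\alpha\chi_Y)=f(x)+\alpha\kappa'\tag{4.9}$$

for $x\in B$ and positive multiples $\alpha$ of $M$. (The identity is trivial when the set concerned is empty.)

Let $p,q\in B\cap\operatorname{dom}f$, so that $\kappa,\kappa'$ are finite. The points $P=(p-\alpha\mathbf 1)\vee q$ and $Q=p\wedge(q+\alpha\mathbf 1)$ lie in $B$. Since $p$ and $q$ agree outside $X\cup Y$, we have

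$$(p-\alpha\chi_Y)\vee(q+\alpha\chi_X)=P+\alpha\chi_X,\qquad(p-\alpha\chi_Y)\wedge(q+\alpha\chi_X)=Q-\alpha\chi_Y.$$

Apply submodularity to $p-\alpha\chi_Y$ and $q+\alpha\chi_X$, and use (4.9) at all four points. Cancelling $\alpha(\kappa+\kappa')$ gives $f(p)+f(q)\ge f(P)+f(Q)$. The case $\alpha=0$ is submodularity itself. □

**Lemma 4.4** *In Theorem 2.2,* (b) *implies* (c).

(Proof) Suppose that $T$ is an oblique valley with direction $r$. By symmetry assume $r\ge0$, and let $X$ be the support of $r$. There is $q\in T$ such that all the points $q+jr$, $j=0,1,\dots$, lie in one $R$-cell.

Let $\alpha$ be a positive multiple of $M$, and take $p=q+\alpha r\in T$. The two points on the right of (1.1) have sum $p+q$ and retain the fixed coordinates. By (b) they are therefore minimizers too. In particular,

$$p\wedge(q+\alpha\mathbf 1)=q+\alpha\chi_X\in T.$$

As $\chi_X$ is not parallel to $r$, these points lie on infinitely many lines parallel to $r$, a contradiction. □

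**Lemma 4.5** *In Theorem 2.2,* (c) *implies* (a).

(Proof) For each closed orthant $O\subseteq\mathbf R^k$, the cone $C_O=C\cap(O\times\mathbf R)$ is pointed.

*Step 1: if $(r,z)$ spans an extreme ray of $C_O$, then $r$ is a multiple of a characteristic vector.*

We may assume that $(r,z)$ is integral and $r\ne0$. Put $Z=\{i\mid r_i=0\}$ and $C'=C\cap\{x_Z=0\}$. Let $F$ be the face of $C'$ containing $(r,z)$ in its relative interior. For $d$ in the linear span of $F$, both points $(r,z)\pm\varepsilon d$ lie in $C_O$ when $\varepsilon$ is small. Hence $F\subseteq\mathbf R(r,z)$.

Choose a rational functional that is nonnegative on $C'$ and vanishes there exactly on $F$. It is positive at $(0,1)$, so we may write it as $\ell(x,\zeta)=\zeta-\langle c,x\rangle$.

Fix the coordinates in $Z$ at their values in some point of $\operatorname{dom}f$. The resulting function has epigraph $E'+S'$, with $E'$ finite and $\operatorname{cone}S'=C'$. The minimum of $\ell$ on this epigraph is attained, and every minimizer lies in $E'+F$. Thus the set $T$ of minimizers of $f(x)-\langle c,x\rangle$ under this restriction is nonempty and lies on finitely many lines parallel to $r$. After scaling, $(r,z)\in S'$, and then $T+r\subseteq T$.

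By submodularity $T$ is closed under $\vee$. For $x\in T$ it therefore contains $x\vee(x+jr)=x+j(r\vee0)$ for all $j\ge0$. Hence $r\vee0$ is a multiple of $r$, that is, $r\ge0$ or $r\le0$. By (c), the nonzero entries of $r$ are equal.

*Step 2: $f^\infty$ is submodular on rational vectors.*

Let $r,s\in\operatorname{dom}f^\infty$ be rational. After a common scaling, $(r,f^\infty(r))$ and $(s,f^\infty(s))$ belong to $S$. For $x\in\operatorname{dom}f$ and $j=1,2,\dots$, submodularity gives

$$f(x+j(r\vee s))+f(x+j(r\wedge s))\le2f(x)+j\bigl(f^\infty(r)+f^\infty(s)\bigr).$$

By (4.7) and lower semicontinuity, $\liminf_jf(x+jv)/j\ge f^\infty(v)$ for every $v\in\mathbf Z^k$. Divide by $j$ and pass to the limit.

*Step 3: $f^\infty$ is L♮-convex.*

Let $r\in\operatorname{dom}f^\infty$, and decompose $(r,f^\infty(r))$ into extreme rays of a cone $C_O$ containing it. By Step 1 there are $\lambda_X,\nu_Y\ge0$, indexed by nonempty sets, with

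$$r\vee0=\sum_X\lambda_X\chi_X,\qquad r\wedge0=-\sum_Y\nu_Y\chi_Y,$$

$$f^\infty(r)\ge\sum_X\lambda_Xf^\infty(\chi_X)+\sum_Y\nu_Yf^\infty(-\chi_Y).\tag{4.10}$$

Among such representations choose one maximizing $\sum\lambda_X|X|^2+\sum\nu_Y|Y|^2$. By Step 2, weight on two incomparable sets of the same family could be moved to their union and intersection, which would increase this sum. Hence each family is a chain, and it consists of the level sets of $r\vee0$ or $-(r\wedge0)$.

Subadditivity gives equality in (4.10). It also shows that, for $r\notin\operatorname{dom}f^\infty$, the corresponding sum over level sets is infinite.

We finish with the argument of Lovász [13] and the homogenization of [7]. Put $\tilde f(r_0,r)=f^\infty(r-r_0\mathbf 1)$, and $\rho(X)=\tilde f(\chi_X)$ for $X\subseteq\{0,1,\dots,k\}$. What we have shown reads

$$\tilde f(r_0,\dots,r_k)=\int_{-\infty}^{+\infty}\rho(\{i\mid r_i>\theta\})\,d\theta.$$

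Therefore

$$\rho(X)+\rho(Y)\ge\tilde f(\chi_X+\chi_Y)=\rho(X\cup Y)+\rho(X\cap Y).$$

Integration shows that $\tilde f$ is submodular. Its submodularity at $(0,p)$ and $(\alpha,q+\alpha\mathbf 1)$ is exactly (1.1) for $f^\infty$. □

**Lemma 4.6** *For a representable submodular function $f$ there are finite-valued Lipschitz functions $f^{(1)},f^{(2)}$, both representable and submodular, such that:*

- *$f^{(1)}=f$ and $f^{(2)}=0$ on $\operatorname{dom}f$;*
- *$f^{(2)}\ge1$ outside $\operatorname{dom}f$;*
- *if $f^\infty$ is L♮-convex, so are the recession functions of $f^{(1)}$ and $f^{(2)}$.*

(Proof) We use the sensitivity theorem of Cook, Gerards, Schrijver and Tardos [5]. For a fixed matrix and objective, it implies that finite optimal values of integer programs with right-hand sides $b,b'$ differ by at most a constant times $\|b-b'\|_\infty+1$. Hence there is an integer $L$ with $|f(x)-f(y)|\le L\|x-y\|_1$ on $\operatorname{dom}f$. Define

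$$f^{(1)}(x)=\min_{y\in\mathbf Z^k}\bigl(f(y)+L\|x-y\|_1\bigr),\qquad f^{(2)}(x)=\min_{y\in\operatorname{dom}f}\|x-y\|_1.$$

These functions are finite, Lipschitz and representable, and have the first two properties. They are partial minima of submodular functions of $(x,y)$, and so are submodular.

Their epigraphs are Minkowski sums of sets of the form (4.7). Their recession functions are therefore

$$\min_{s\in\mathbf R^k}\bigl(f^\infty(s)+L\|r-s\|_1\bigr)\qquad\text{and}\qquad\min_{s\in\operatorname{dom}f^\infty}\|r-s\|_1.$$

If $f^\infty$ satisfies (1.1), so does the indicator function of its domain. Both displayed functions are then partial minima of L♮-convex functions of $(r,s)$. □

**Lemma 4.7** *If $f$ has an oblique valley, then $\mathrm{MIN}(\{f\})$ is NP-hard.*

(Proof) Replacing $f(x)$ by $f(-x)$ gives an equivalent problem. We may therefore assume that the valley $T$ has direction $r\ge0$. Write $r=mr_0$ with $r_0$ primitive and $m\ge1$.

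Choose an integer vector $c'$ orthogonal to $r$ such that $\langle c',\cdot\rangle$ takes distinct values on the finitely many lines covering $T$. Let $T'$ be its set of minimizers on $T$. Then

$$T'=\{x^0+jr_0\mid j\in J\},\qquad J\subseteq\mathbf Z,\quad J+m\subseteq J.$$

*Expressing membership in $T'$.* Suppose that we are given a linear objective, difference constraints, bounds, and requirements that certain shifted tuples of variables belong to $T'$. For each such tuple $x$, impose by bounds the fixed coordinates in the definition of $T$. Then minimize the following three integer-valued objectives lexicographically:

1. the sum, over the tuples, of a fixed positive multiple of $f(x)-\langle c,x\rangle$ that clears the denominators of $c$;
2. the sum, over the tuples, of $\langle c',x\rangle$;
3. the original objective.

If the requirements can be met, the first two objectives force them, and the third is then minimized. The last two objectives are linear on a box, so weights of polynomial encoding length combine the three into one. This is an instance of $\mathrm{MIN}(\{f\})$. We may thus use membership in $T'$ as a constraint.

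*Extracting an arithmetic progression.* Move $x^0$ along $T'$ so that $0\in J$ and membership of $j\ge0$ in $J$ depends only on $j\bmod m$. Let $\bar J\subseteq\mathbf Z/m\mathbf Z$ be the set of residues of $J$. Impose

$$x\ge x^0,\qquad x+tr_0\in T'\quad(t\in J,\ 0\le t<m).$$

These conditions say that $x=x^0+jr_0$ with $j\ge0$ and $j+\bar J=\bar J$. The integers $j$ stabilizing $\bar J$ form a subgroup $m'\mathbf Z$ with $m'\ge1$. Retain two coordinates in which $r_0$ has distinct positive entries, and translate. We obtain the constraint

$$(p,q)\in\{(\mu aj,\mu bj)\mid j=0,1,2,\dots\},\tag{4.11}$$

where $\mu\ge1$ and the coprime integers $a>b\ge1$ depend only on $f$ and the chosen valley. The auxiliary variables are bounded by a constant times $|p|+1$.

*Expressing divisibility.* For $L\ge1$, impose (4.11) on $(p_0,p_1),(p_1,p_2),\dots,(p_{L-1},p_L)$. Then all $p_i$ are multiples of $\mu$, and $b^Lp_0=a^Lp_L$. So $p_0$ is a nonnegative multiple of $\mu a^L$. Conversely, $p_0=\mu a^Lj$ with $j\ge0$ extends to the solution $p_i=\mu a^{L-i}b^ij\le p_0$.

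The proof of Theorem 2.4 is unchanged if we take $L\ge1$ in the choice of $m_n$. Its instances therefore reduce to $\mathrm{MIN}(\{f\})$ in polynomial time. □

**Lemma 4.8** *If $f$ is not submodular, then $\mathrm{MIN}(\{f\})$ is strongly NP-hard.*

(Proof) Let $B$ be a finite box containing a pair of points at which submodularity fails. For a positive integer $L$ put

$$f_L(x)=\min_{y\in B}\bigl(f(y)+L\|x-y\|_1\bigr)\qquad(x\in B).$$

These functions are finite and increase pointwise to $f$ as $L\to\infty$. Hence some $f_L$ is not submodular. By (4.1), this $f_L$ can be used as a term of an instance.

A finite function on a box is submodular if it is submodular on every unit square parallel to two coordinate axes [17]. So on some unit square, parametrized by $s,t\in\{0,1\}$, the function $f_L$ equals $\delta st$ plus an affine function, where $\delta\ge1$. The affine part can be cancelled by the linear objective.

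For any graph we can therefore express the minimization of

$$\delta\sum_{ij\text{ an edge}}s_is_j-\sum_is_i$$

over $0$-$1$ vectors, using only polynomially bounded numbers. Setting to zero one end of an edge with $s_i=s_j=1$ never increases this objective. Its minimum is thus the negative of the maximum size of a stable set. □
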